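\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}

\begin{document}

\noindent{\large\bf Long periodic cyclic unions of uniform in-degree graphs have sequential attractors throughout the legal range}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Cyclic unions and directional cycles were proposed by Parmelee, Londono Alvarez, Curto and Morrison as architectures that generate sequences in combinatorial threshold-linear networks. Their theorems concern fixed points, and the attractors were found by simulation. We prove that the attractors exist for a large family of these architectures, at every legal choice of parameters. The family consists of simply-embedded rings without back edges whose components have uniform in-degree and pass on more edges per neuron than they keep. The degrees must repeat periodically around the ring. The wiring inside the components is otherwise arbitrary. If the ring is long enough, in terms of the parameters, the period and the largest component size, it has an attractor on which a single pulse of bounded width recruits every component in cyclic order. The neurons of each component are exactly synchronized on this attractor. It contains a periodic orbit and can be reached by stimulating any one component. The main step is a proof that the pulse cannot spread out. We do not show that the attractor is unique or that it is a single limit cycle.

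\tableofcontents

\section{Introduction}
Recurrent neural circuits can produce ordered sequences of activity from a constant input. One would like to read off from the wiring whether a circuit will do so, and in what order its neurons will fire. Combinatorial threshold-linear networks (CTLNs) were introduced to make such questions precise \cite{diversity}. Their fixed points are well understood in terms of the underlying graph \cite{fp,seq}, and in simulations the fixed points are good predictors of dynamic attractors \cite{core}. Far less has been proved about the attractors themselves. In this paper we prove a graph rule whose conclusion is a sequential attractor.

\paragraph{Mathematical setup\\}
The CTLN of a simple directed graph $G$ on $n$ nodes is the system
\begin{equation}\label{eq:x}
\dot x=-x+[Wx+\theta\mathbf 1]_+ .
\end{equation}
Here $W_{ii}=0$, $W_{ij}=-1+\varepsilon$ if $j\to i$, and $W_{ij}=-1-\delta$ otherwise. The parameters are \emph{legal} if $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We call neuron $i$ \emph{active} when $(Wx)_i+\theta>0$. The rate of an inactive neuron decays like $e^{-t}$. An \emph{attractor} is a nonempty compact invariant set that attracts a neighborhood of itself uniformly. In particular it is Lyapunov stable and has an open basin.

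\paragraph{Cyclic unions and directional cycles\\}
Partition the nodes into components $\tau_a$, $a\in\ZZ/N$, with $N\ge3$. The graph is a \emph{cyclic union} if the edges between components are exactly all edges from $\tau_a$ to $\tau_{a+1}$. The partition is \emph{simply-embedded} if each node sends edges to all or none of the nodes of each other component. Parmelee, Londono Alvarez, Curto and Morrison \cite{seq} generalized cyclic unions to \emph{directional cycles}, and proved that every fixed point support of a directional cycle meets every component. They predicted that activity passes through the components in cyclic order, and left this open. They also observed that simply-embedded partitions predict which neurons fire together.

For cycles, where each component is one node, limit cycles were obtained by Bel, Cobiaga, Reartes and Rotstein \cite{bel}. We know of no published existence theorem that covers general families of components throughout the legal range. The range matters, since even the long-standing description of stable fixed points by cliques fails at some legal parameters \cite{geneson}. Waves in feedforward chains have been analyzed rigorously in other models \cite{fernandez,stewart}. In a CTLN, however, every neuron inhibits every other, so the dynamics are not feedforward.

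\paragraph{Regular rings\\}
We study the following architectures.

\begin{definition}[regular ring]
$G$ is a \emph{regular ring} if, for each $a\in\ZZ/N$,
\begin{enumerate}
\item[(1)] $G|_{\tau_a}$ has uniform in-degree $d_a$;
\item[(2)] exactly $f_a$ nodes of $\tau_a$ send edges to every node of $\tau_{a+1}$, and no other edges leave $\tau_a$;
\item[(3)] $f_a>d_a$.
\end{enumerate}
It has \emph{period} $p$ if $p$ divides $N$ and $(d_{a+p},f_{a+p})=(d_a,f_a)$ for all $a$.
\end{definition}

Every cyclic union of uniform in-degree graphs is a regular ring. So is every simply-embedded directional cycle with such components and no back edges. Indeed, given (1) and (2), the uniform in-degree rule of \cite{fp} says that $\tau_a$ supports a fixed point exactly when $f_a\le d_a$, and in a directional cycle no single component does. Periodicity constrains only the two degrees, so the graph need not have any symmetry.

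\begin{theorem}[sequential attractors of regular rings]\label{thm:main}
Fix legal parameters $\varepsilon,\delta,\theta$ and integers $m,p\ge1$. There are constants $N_0,c,C>0$ such that every regular ring of period $p$, with $N\ge N_0$ components of at most $m$ nodes each, has an attractor $\A$ with the following properties.
\begin{enumerate}
\item[(i)] On $\A$, all neurons of a component have the same firing rate.
\item[(ii)] Every trajectory in $\A$ has onset times $t_k$, $k\in\ZZ$, with $c\le t_{k+1}-t_k\le C$. The component $\tau_{k\bmod N}$ becomes active at $t_k$, and its firing rate is at least $c$ at $t_{k+1}$. Each $\tau_a$ is inactive outside the intervals $[t_k,t_k+C]$ with $k\equiv a \pmod N$.
\item[(iii)] $\A$ contains a periodic orbit that goes around the ring once per period.
\item[(iv)] For each $a$, the basin of $\A$ contains the uniform fixed point of $G|_{\tau_a}$, extended by zero to the other neurons.
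\end{enumerate}
\end{theorem}

The constants do not depend on $N$. Thus $\A$ carries one localized volley, like that of a synfire chain \cite{abeles}. No assumption of strong inhibition, weak coupling or large components is made. Neither condition (3) nor the length hypothesis can be dropped (Section~\ref{sec:app}).

\paragraph{Ideas of the proof\\}
All long-range coupling in a CTLN passes through one scalar, the global inhibition. It cancels when a synchronous solution is compared with its own translate by $p$ components. The difference solves a monotone cyclic system, so its number of sign changes cannot increase. This principle is classical \cite{schwarz,mps}, and so is comparison with translates \cite{af}. It shows that a pulse keeps a single crest, but it does not bound the width of the pulse.

The width bound is the main new step. A wide pulse must contain a nearly flat plateau. We show that every plateau is preceded by a longer one, so a wide pulse cannot develop from a narrow one. Once the pulse is localized, each component of a long ring rests for most of each lap, and the differences among its neurons decay. This is synchronization by a common drive, as in \cite{pc}, and it is where the simply-embedded structure is used.

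\paragraph{Roadmap\\}
Section~\ref{sec:pulses} derives the equations for synchronous states and introduces pulses. Section~\ref{sec:width} bounds their width, using a lemma on plateaus that is proved in the Appendix. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:app} gives applications and shows that two of the hypotheses are needed.

\section{Synchronous states and pulses}\label{sec:pulses}

\subsection{Preliminaries}
Given $m$ and $p$ there are finitely many degree patterns, so we fix one. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the width parameter $L$ introduced below. Put
\[
\alpha=1-\varepsilon,\quad \beta=1+\delta,\quad \gamma=\varepsilon+\delta,\quad m_a=|\tau_a|,\quad \lambda_a=\delta+\gamma d_a,\quad F_a=\gamma f_a,\quad \Lambda=(1+e)\gamma m .
\]
Condition (3) gives $\delta\le\lambda_a<F_a\le\gamma m_a$.

We work with the inputs $y=Wx+\theta\mathbf 1$ and write $r=[y]_+$. They satisfy
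\begin{equation}\label{eq:y}
\dot y=-y+Wr+\theta\mathbf 1 .
\end{equation}
We study \eqref{eq:y} on all of $\RR^n$ and return to $x$ at the end. A state is \emph{synchronous} if it is constant on each component. These states form an invariant subspace $\RR^N$, whose coordinates we call \emph{sites}. On it,
\begin{equation}\label{eq:chain}
\dot y_a=-y_a+(1+\lambda_a)r_a+F_{a-1}r_{a-1}-H,
\end{equation}
where $H=\beta R-\theta$ and $R=\sum_a m_ar_a$. We will also consider \eqref{eq:chain} with $H$ a prescribed bounded measurable function of time, called the \emph{drive}.

Let $M$ be the number of active neurons. Summing \eqref{eq:chain} over them gives, for almost every $t$,
\begin{equation}\label{eq:H}
\delta(H+\theta)-\beta MH\ \le\ \dot H\ \le\ 2\gamma m(H+\theta)-\beta MH,
\qquad \dot R\le M(\theta-\alpha R).
\end{equation}
Hence, for any $H_1>\beta\theta/\alpha-\theta$, the region where $0\le H\le H_1$ and all $y_a\ge-H_1$ is forward invariant. On a solution in this region defined for all real times, $R\le\theta/\alpha$, so both bounds involving $H_1$ are strict.

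The next lemma is the only place where $F_a>\lambda_a$ enters the dynamics. It says that a site cannot stay active without input from its predecessor.

\begin{lemma}[relay]\label{lem:relay}
For $h_0,B>0$ there are $T_1,\zeta>0$ with the following property. Suppose $y$ solves \eqref{eq:chain} on $[t-T_1,t]$ with $H\ge h_0$ and $|y_a|,|y_{a+1}|\le B$. If $y_a(t)\ge0$, then $\int_{t-T_1}^t r_{a-1}\ge\zeta$.
\end{lemma}

\begin{proof}
All integrals are over $[t-T_1,t]$. Put $I=F_{a-1}\int r_{a-1}$. While $y_a<0$ we have $\frac{d}{ds}(e^sy_a)\le e^sF_{a-1}r_{a-1}$. Since $y_a(t)\ge0$, it follows that $[-y_a]_+\le e^{T_1}I$ throughout. Integrating
\[
\dot y_a=[-y_a]_++\lambda_ar_a+F_{a-1}r_{a-1}-H\qquad\text{and}\qquad \dot y_{a+1}\ge F_ar_a-H
\]
gives $\int H\le 2B+\lambda_a\int r_a+(1+T_1e^{T_1})I$ and $F_a\int r_a\le 2B+\int H$. Therefore
\[
(1-\lambda_a/F_a)h_0T_1\le 4B+(1+T_1e^{T_1})I .
\]
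Choose $T_1$ so that the left side is at least $4B+1$ for every $a$.
\end{proof}

\subsection{Pulses}
Define
\[
w_a=y_a-y_{a-p},\qquad q_a=r_a-r_{a-p}=\sigma_aw_a .
\]
Here $\sigma_a\in[0,1]$ is a secant slope of $[\,\cdot\,]_+$. When $w_a=0$ we set $\sigma_a=1$ if $y_a>0$ and $\sigma_a=0$ otherwise. By periodicity,
\begin{equation}\label{eq:w}
\dot w_a=\bigl(-1+(1+\lambda_a)\sigma_a\bigr)w_a+F_{a-1}\sigma_{a-1}w_{a-1}.
\end{equation}
We say that $y$ has \emph{one crest} if $\ZZ/N$ splits into two arcs, with $w\ge0$ on one and $w\le0$ on the other. This closed condition survives multiplying an entry of $w$ by a positive number. It also survives adding a nonnegative multiple of $w_{a-1}$ to $w_a$. The solution operator of \eqref{eq:w} is a limit of products of such operations, so having one crest is forward invariant.

\begin{definition}[pulses]
Let $\kappa=\delta\theta/(2\beta m)$ and $N\ge5L$. The compact set $\PP_L$ consists of the synchronous states with one crest such that $\kappa/L\le H\le H_1$, all $y_a\ge-H_1$, and the active sites lie in an arc of at most $L$ sites.
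\end{definition}

Consider the state in Theorem~\ref{thm:main}(iv). Its firing rate on $\tau_a$ is $z=\theta/(\beta m_a-\lambda_a)$. Thus $y_a=z$, $y_{a+1}=(F_a-\lambda_a)z$, all other sites equal $-\lambda_az$, and $H\ge\lambda_az>0$. We fix $H_1>\beta\theta/\alpha-\theta$ so large that all these states lie in $\PP_L$ for large $L$.

Along a solution in $\PP_L$, lift the shortest arc containing the active sites to an interval $[a_-(t),a_+(t)]\subset\ZZ$. Its number of sites is the \emph{width} $\ell(t)$. An inactive site $a$ stays inactive while $F_{a-1}r_{a-1}<H$, so $a_+$ advances one site at a time. While $\ell\le L$, \eqref{eq:H} gives
\begin{equation}\label{eq:Hlow}
\dot H\ge\beta mL\,(2\kappa/L-H).
\end{equation}
So a solution can leave $\PP_L$ only when its width grows past $L$.

\begin{lemma}[shape of a pulse]\label{lem:shape}
Let $L$ be large and let $y(t)\in\PP_L$ on a time interval.
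\begin{enumerate}
\item[(a)] $a_-$ is nondecreasing, and $a_+(t+s)\le a_+(t)+C(s+\log L)$ for $s\ge0$.
\item[(b)] There is a nondecreasing integer function $P(t)$ such that, for $a_-(t)\le a\le a_+(t)+p$,
\begin{equation}\label{eq:S}
w_a(t)\ge0\ \text{ if } a\le P(t),\qquad w_a(t)\le0\ \text{ if } a>P(t).
\end{equation}
\item[(c)] For $z\ge0$, consecutive elements of $\{a\in[a_-,a_+]: y_a>z\}$ differ by at most $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\dot r_a\le\lambda_ar_a+F_{a-1}r_{a-1}$ and $r\le C$. On the arc beyond $a_+(t)$ that is inactive at time $t$, comparison gives $r_{a_+(t)+j}(t+s)\le Ce^{\Lambda s-j}$. Since $H\ge\kappa/L$, the sites of this arc with $j\ge\Lambda s+C\log L$ stay inactive up to time $t+s$. This proves (a) for $s\le L/\Lambda$, and we iterate for larger $s$.

(b) We have $w_{a_-}>0>w_{a_++p}$. Let $P+1$ be the first site after $a_-$ at which $w<0$. Then \eqref{eq:S} holds because $y$ has one crest. During $[t,t+L/\Lambda]$ the input $q_{a_-(t)-1}$ vanishes, so \eqref{eq:w} keeps $w\ge0$ on $[a_-(t),P(t)]$. Hence $P$ is nondecreasing.

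(c) Let $b$ and $b'$ be the first and last elements. Then $w_b>0>w_{b'+p}$, so $b\le P<b'+p$. By \eqref{eq:S}, the progressions $b,b+p,\dots$ and $b',b'-p,\dots$ stay in the set until they reach $(P-p,P]$.
\end{proof}

\section{Pulses do not spread}\label{sec:width}
A pulse of width about $L$ has typical height about $1/L$. After rescaling, it is an object of the following kind.

\begin{definition}[chains and plateaus]
A \emph{$K$-chain} is a solution $(y_a)_{a\in\ZZ}$ of \eqref{eq:chain} on a time interval, with $1\le H\le K$ and $y\ge-K$, whose active set is always finite and nonempty, and which satisfies \eqref{eq:S} for a nondecreasing $P$. A \emph{$\mu$-plateau} at time $t$ is an interval $I\subset\ZZ$ such that, at that time, $\sum_{a\in I}|w_a|\le\mu$, $y\le 2K/\delta$ on $I$, and any $p$ consecutive sites of $I$ include an active one.
\end{definition}

Both notions are preserved when $K$ is increased.

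\begin{lemma}[plateaus come from longer plateaus]\label{lem:plateau}
For every $K\ge1$ there are $\mu_*,\ell_*,T_*>0$ with the following property. Suppose a $K$-chain on $[-T_*,0]$ has a $\mu$-plateau of at least $\ell_*$ sites at time $0$, where $\mu\le\mu_*$. Then it has a strictly longer $\mu$-plateau at some time in $[-T_*,0)$.
\end{lemma}

The proof is in the Appendix. To apply the lemma we must control the inhibition.

\begin{lemma}\label{lem:rescale}
For each $z\in(0,1)$ there is $K(z)$ such that the following holds for large $L$. If $y\in\PP_L$ on $[0,t]$, $t\ge3\log L$ and $\ell(t)\ge zL$, then $Ly/\kappa$ agrees near its active sites with a $K(z)$-chain on $[t-\log L,t]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shape}(a,c), $M\ge zL/(2p)$ on $[t-3\log L,t]$. By \eqref{eq:H}, $H\le C(z)/L$ after the first unit of this time. Since $\dot y_a\ge-y_a-H$, we get $y\ge-C(z)/L$ after a further time $\log L$. Now keep the arc of sites within $2p$ of the range covered by the pulse during $[t-\log L,t]$. Extend it to $\ZZ$ by inactive sites solving $\dot y=-y-H$, and multiply $y$ and $H$ by $L/\kappa$.
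\end{proof}

\begin{proposition}[width]\label{prop:width}
There are $L_0,C_1>0$ and $c_1\in(0,1)$ such that the following holds for $L\ge L_0$ and $N\ge5L$. If $y\in\PP_L$ on $[0,T]$ and $\ell(T)\ge L/2$, then $T\le C_1L$ and $\ell(0)>c_1L$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:shape}(a) there is $c_0>0$ such that $\ell(t)\ge L/4$ whenever $T-c_0L\le t\le T$. If $T\le c_0L$ we are done, so assume $T>c_0L$.

\emph{Finding a plateau.} Rescale by $L/\kappa$, so that $\sum r_a\le CL$. By Lemma~\ref{lem:shape}(c), the sites with $y_a(T)>2K/\delta$ lie in an interval of at most $CL/K$ sites. Fix $K_1\ge K(1/4)$ making this at most $L/4$. Then $[a_-(T),a_+(T)]$ has a subinterval of at least $L/8$ sites on which $-K_1\le y\le2K_1/\delta$. Drop its first $p$ sites. The sum of $|w_a|$ over the rest telescopes on each side of $P(T)$, so it is bounded independently of $L$. Consequently, for any prescribed $\mu$ and any prescribed length, there is a $\mu$-plateau of that length at time $T$ once $L$ is large.

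\emph{Choosing constants.} Put $c_2=\min\{1/4,\,c_0/(4T_*(K_1))\}$ and $K_2=\max\{K_1,K(c_2)\}$. Neither depends on $\mu$. Now prescribe $\mu$ and the length so that Lemma~\ref{lem:plateau} applies for both $K_1$ and $K_2$. Take $L$ so large that $\log L$ exceeds both values of $T_*$.

\emph{Going backward.} Apply Lemmas~\ref{lem:rescale} and~\ref{lem:plateau} repeatedly with $K_1$, as long as the current time is at least $T-c_0L/2$. There are at least $2c_2L$ applications, so we obtain a plateau of at least $2c_2L$ sites. Any plateau this long forces $\ell\ge2c_2L-2p\ge c_2L$. We may therefore continue with $K_2$ until we reach a time $t\in[0,3\log L)$. No plateau has more than $L+2p$ sites, so there are at most $L+2p$ applications in all. This gives $T\le C_1L$. Finally, $\ell(0)\ge\ell(t)-C\log L>c_2L/2$.
\end{proof}

\section{The sequential attractor}\label{sec:proof}
We now prove Theorem~\ref{thm:main}. We take $L_0$ large enough for Lemma~\ref{lem:shape}, and so that the states in (iv) lie in $\PP_{L_0}$. We write $\varphi_t$ for the flow of \eqref{eq:y}.

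\subsection{An attractor in the synchronous subspace}
For large $N$, every solution that stays in $\PP_{2L_0}$ satisfies
\begin{equation}\label{eq:speed}
cs-C\le a_\pm(t+s)-a_\pm(t)\le Cs+C\qquad(s\ge0).
\end{equation}
The upper bound follows from Lemma~\ref{lem:shape}(a). For the lower bound, apply Lemma~\ref{lem:relay} $j=\lfloor s/T_1\rfloor$ times. It shows that site $a_-(t+s)-j$ is active at some time in $[t,t+s]$, and $a_-$ is nondecreasing.

Let $L_1\ge2L_0$ be a constant. It will be specified in Section~\ref{sec:periodic} in terms of $L_0$, $p$ and the constants of \eqref{eq:speed} only. Choose $L=2^jL_0\ge L_1/c_1$ and assume $N\ge5L$.

By Proposition~\ref{prop:width}, a solution starting in $\PP_{L_1}$ never reaches width $L/2$, so it stays in $\PP_L$. If a solution stays in $\PP_{L'}$, where $L_0\le L'\le L$, then its width is below $L'/2$ after time $C_1L'$. By \eqref{eq:Hlow} it lies in $\PP_{L'/2}$ one unit of time later, and it stays there. Hence all solutions from $\PP_{L_1}$ lie in $\PP_{L_0}$ from some common time on. Let $\A_y$ be the union of the orbits that lie in $\PP_{L_0}$ for all real times. It is nonempty, compact and invariant, and it attracts $\PP_{L_1}$ uniformly. By \eqref{eq:speed}, every site is activated on every lap of each orbit in $\A_y$.

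\begin{lemma}\label{lem:interior}
$\A_y$ lies in the interior of $\PP_{2L_0}$ in $\RR^N$. It is therefore an attractor of the synchronous system.
\end{lemma}

\begin{proof}
The bounds on $H$ and $y$ are strict on $\A_y$. If $y_a(0)=0$ and site $a-1$ is inactive, then $\dot y_a(0)=-H<0$, so $a$ was active just before time $0$. Thus the sites with $y_a(0)\ge0$ lie in an arc of at most $L_0+1$ sites, and the width bound holds for nearby states.

It remains to show that nearby states have one crest. We use the compound matrix argument of \cite{schwarz}. The $3\times3$ minors of any three solutions of \eqref{eq:w} satisfy a linear system. Its off-diagonal coefficients are $F_a\sigma_a\ge0$, and correspond to replacing a row index $a$ by an unoccupied index $a+1$. Wrapping around the ring permutes three rows cyclically and so causes no sign. Any triple of rows can be turned into any other by such moves, and each $\sigma_a$ is positive on a time interval in every lap. So for large $T$, all $3\times3$ minors of the solution operator from time $-T$ to time $0$ are positive.

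The vector $w(-T)$ lies in the span of three nonzero nonnegative vectors supported on disjoint arcs. To obtain them, split its positive or negative part in two, or add a unit vector if it has only two nonzero entries. The $3\times3$ minors of these vectors have one weak sign and do not all vanish. By the Cauchy--Binet formula, all minors of their images at time $0$ have one strict sign.

Suppose four entries of $w(0)$ alternate weakly in sign. In these rows, the $4\times4$ determinant formed by $w(0)$ and the three images vanishes. Expanding along $w(0)$ shows that all four entries are zero. The nonzero minors then force $w(0)=0$, which is false. So no vector near $w(0)$ has four alternating entries, and nearby states have one crest.
\end{proof}

On an orbit in $\A_y$ define $t_k=\inf\{t:a_+(t)\ge k\}$. Then $y_k(t_k)=0$ and $F_kr_k(t_{k+1})\ge H\ge c$. As $\dot y$ is bounded, $t_{k+1}-t_k\ge c$. By \eqref{eq:speed}, $t_{k+1}-t_k\le C$, and $a_->k$ after time $t_k+C$. Lemma~\ref{lem:relay} at site $k+1$ gives
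\begin{equation}\label{eq:burst}
\int_{t_{k+1}-T_1}^{t_{k+1}}r_k\ge\zeta .
\end{equation}

\subsection{A periodic orbit}\label{sec:periodic}
We use the following case of the Lefschetz theorem for maps with a compact attractor \cite{fournier,gd}: \emph{a continuous self-map of a contractible manifold has a fixed point if some compact set meets the closure of every forward orbit.}

Define the position of a state by $\xi=\frac N{2\pi}\arg\sum_ar_ae^{2\pi ia/N}\in\RR/N\ZZ$. Let $V\subset\RR^N$ be the set of states in the basin of $\A_y$ along whose forward orbits $\xi$ is defined. It is open and forward invariant, and it contains $\PP_{L_1}$. Let $\widetilde V$ be the covering whose points are states of $V$ together with a real value of $\xi$. The flow lifts to $\widetilde V$. Choose a forward invariant neighborhood $\mathcal N\subset\PP_{2L_0}$ of $\A_y$. Over $\mathcal N$, \eqref{eq:speed} holds with $\xi$ in place of $a_\pm$, after increasing $C$. Write $\chi(z)=\min\{1,[z]_+\}$.

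We first show that every compact $Z\subset\widetilde V$ contracts to a point, so that $\widetilde V$ is contractible. Flow $Z$ until it lies over $\mathcal N$, and take $\xi_0\ge\max_Z\xi$. Iterate the map $y\mapsto\varphi_{\chi(\xi_0-\xi(y))}(y)$, which is homotopic to the identity. After finitely many iterations, $\xi_0-1-C\le\xi\le\xi_0+2C$ on the image. All its active sites then lie in a common arc $J$, at distance at least $p$ from the ends. The length of $J$ is bounded in terms of $C$, $L_0$ and $p$, and we take $L_1\ge2L_0$ to be at least this bound.

Next shrink the negative entries of $y$ linearly to zero. This applies one nondecreasing function to every coordinate, so it preserves the weak signs of $w$. Then move linearly to the multiple of $\mathbf 1_J$ for which $H=H_1$. Along this segment, $w\ge0$ from the first site of $J$ to $P$, and $w\le0$ elsewhere. Both homotopies stay in $\PP_{L_1}$, with active sites in $J$. They therefore lift, and they contract $Z$ to one point.

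Let $\Psi$ be the self-map of $\widetilde V$ that flows for time $T^\circ\chi(-\xi)$ and then subtracts $N$ from $\xi$, where $cT^\circ-C\ge2N$. Along any orbit of $\Psi$ the total flow time diverges, since otherwise $\xi\to-\infty$ and each step would eventually take time $T^\circ$. So the orbit approaches the lift of $\A_y$. From then on, a step raises $\xi$ by at least $N$ when $\xi\le-1$, lowers it by $N$ when $\xi\ge0$, and always changes it by a bounded amount. All orbits thus approach one compact set, and $\Psi$ has a fixed point. Its flow time is positive, and in that time $\xi$ increases by exactly $N$. This gives a periodic orbit making one lap. It lies in the basin of $\A_y$, hence in $\A_y$.

\subsection{Synchronization}
For a general solution of \eqref{eq:y}, put $o_a=\max_{\tau_a}y-\min_{\tau_a}y$. The neurons of $\tau_a$ receive the same input from outside $\tau_a$, and each has $d_a$ in-neighbors inside it. Hence, almost everywhere,
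\[
\dot o_a\le-o_a+(1+\lambda_a)\bigl(\max\nolimits_{\tau_a}r-\min\nolimits_{\tau_a}r\bigr).
\]
So $\dot o_a\le\lambda_ao_a$ always, and $\dot o_a\le-o_a$ when $\tau_a$ is inactive.

On $\A_y$, the times at which $y_a\ge0$ are covered by open intervals of some length $C_2$, separated by gaps of length at least $cN-C$. Put $T_2=(1+\Lambda)C_2+1$, and take $N$ so large that the gaps exceed $T_2$. By continuity and compactness, $o_a(T_2)\le e^{-1}o_a(0)$ for every $a$ and every solution starting in some neighborhood of $\A_y$ in $\RR^n$.

An attractor has arbitrarily small compact neighborhoods that are mapped into their interiors at all positive times \cite{conley}. Choose a small one, $V_0$, for $\A_y$ in $\RR^N$. For small $\eta$, consider the states in $\RR^n$ whose component averages lie in $V_0$ and which have all $o_a\le\eta$. The map $\varphi_{T_2}$ sends this neighborhood into itself and contracts each $o_a$. The intersection of its images is therefore synchronous, and so equals $\A_y$. Thus $\A_y$ is an attractor of \eqref{eq:y}.

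Finally, a solution of \eqref{eq:x} satisfies $x(t)=e^{-s}x(t-s)+\int_{t-s}^te^{u-t}r(u)\,du$. Define
\[
\A=\Bigl\{\int_{-\infty}^0e^u[\varphi_u(y)]_+\,du\ :\ y\in\A_y\Bigr\}.
\]
The map $x\mapsto Wx+\theta\mathbf 1$ conjugates the flow on $\A$ to the flow on $\A_y$. The integral formula with $s$ large shows that $\A$ is an attractor of \eqref{eq:x}, and that its basin is the preimage of the basin of $\A_y$. Properties (i)--(iv) follow. The lower bound on the firing rate in (ii) comes from \eqref{eq:burst}. This proves Theorem~\ref{thm:main}. \qed

\section{Applications to sequential attractor prediction}\label{sec:app}

\begin{corollary}
Let $G_1,\dots,G_p$ be any graphs of uniform in-degree, and fix legal parameters. If this list is repeated sufficiently many times, the resulting cyclic union has an attractor with properties (i)--(iv).
\end{corollary}

The list may mix single nodes, cliques, cycles and independent sets of different sizes. In each repetition, any $G_i$ may be replaced by another graph with the same size and in-degree.

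\begin{example}
Take the cyclic union of $N$ independent sets of size $m\ge2$. By \cite[Theorem 1.1]{seq}, it has $m^N$ minimal fixed point supports, each with one neuron per component. The heuristic of \cite{core} associates to each of them a sequence in which the chosen neurons dominate. For large $N$, Theorem~\ref{thm:main} gives an attractor of a different kind. On it, the $m$ neurons of each component fire identically, although they inhibit one another strongly.
\end{example}

Condition (3) is necessary for (iv), because if $f_a\le d_a$ the state in (iv) is a fixed point of the whole network. The length hypothesis is also needed, and $N_0$ must depend on the parameters.

\begin{proposition}
If $3\le N<1+\delta$, the cyclic union of $N$ independent sets of size two has no attractor consisting of synchronous states.
\end{proposition}

\begin{proof}
By \eqref{eq:H}, $R$ cannot fall to zero from a positive value. So a synchronous solution with no active neuron at some time solves $\dot y=\theta\mathbf 1-y$ at all earlier times, and is unbounded. Hence, near any compact invariant set of synchronous states, some component has both neurons active. The difference $\Delta_a$ of the two firing rates in $\tau_a$ satisfies $\dot\Delta_a=(-1+\beta z_a)\Delta_a$, where $z_a\in[0,1]$ and $z_a=1$ if both are active. So $\prod_a|\Delta_a|$ grows at rate at least $\beta-N>0$ near the set, which is therefore unstable.
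\end{proof}

\section{Conclusion}
For long regular rings with periodic degrees, the prediction of \cite{seq} holds at every legal choice of parameters: there is an attractor that traverses the components in cyclic order. The proof also explains the roles of the two structural conditions. The inequality $f_a>d_a$, which rules out a fixed point on one component, is what moves the pulse forward. The simply-embedded partition keeps differences inside one component from being handed to the next, so they decay between visits.

Our result falls short of the full prediction in several ways. We do not treat back edges, aperiodic degrees, or components without uniform in-degree. In these cases the sign structure \eqref{eq:S}, with $P$ moving only forward, is not available. The constant $N_0$ comes from a compactness argument and is not explicit, so the small examples of \cite{seq} are not covered. It also remains open whether $\A$ is a single limit cycle, and whether it attracts almost every initial condition.

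\section{Appendix: Proof of Lemma~\ref{lem:plateau}}
Constants may now depend on $K$, and $n$ denotes the index of a sequence. On a plateau, $y$ is close to a spatially periodic solution. Differences $w$ of one sign are amplified as they are carried along that solution, so in the past they were smaller. Cancellation can occur at the crest $P(t)$. We show that its cost per time step is bounded, and that some route into the past meets the crest only rarely.

\subsection{Consequences of the sign structure}
By \eqref{eq:w}, for $s\le t$,
\begin{equation}\label{eq:duhamel}
w_a(t)=E_a(t,s)w_a(s)+\int_s^tE_a(t,u)F_{a-1}q_{a-1}(u)\,du,\qquad e^{-(t-s)}\le E_a(t,s)\le e^{\Lambda(t-s)} .
\end{equation}
In a $K$-chain, $q$ vanishes outside $[a_-,a_++p]$. So $q_a\ge0$ for all $a\le P$, and $q_a\le0$ for all $a>P$. Since $P\ge a_-$ and $P$ is nondecreasing, we obtain:
\begin{itemize}
\item[(M)] Suppose $w_a(s)>0$ and $a\le a_+(s)$, as holds whenever $q_a(s)>0$. Then $q_b(t)\ge0$ for all $b\le a$ and $t\ge s$, and $w_a(t)\ge e^{-(t-s)}w_a(s)$.
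\end{itemize}

\begin{lemma}\label{lem:stay}
In a $K$-chain, $|w_a(s)|\le C_T\max_{i=0,1,2}|w_{a-i}(t)|$ for $t-T\le s\le t$.
\end{lemma}

\begin{proof}
Let $\eta$ be the maximum. By (M), $q_{a-1},q_{a-2}\le C_T\eta$ on $[t-T,t]$. Then \eqref{eq:duhamel} at site $a-1$ gives $w_{a-1}\ge-C_T\eta$ there. So $|q_{a-1}|\le C_T\eta$, and \eqref{eq:duhamel} at site $a$ finishes the proof.
\end{proof}

\subsection{Amplification along flat solutions}
A \emph{flat solution} is a solution $X$ of \eqref{eq:chain} on $(-\infty,0]$ with
\[
X_{a+p}=X_a,\qquad 1\le H\le K,\qquad -K\le X\le2K/\delta,\qquad \max\nolimits_aX_a(0)\ge0 .
\]
If $X(t)\le0$, then $X<0$ at all later times. Hence $\max_aX_a(t)>0$ for every $t<0$. Applying Lemma~\ref{lem:relay} $p$ times gives
\begin{equation}\label{eq:flatrelay}
\int_{t-pT_1}^t[X_a]_+\ge\zeta\qquad\text{for all $a$ and all }t\le0 .
\end{equation}
Write $(\mathcal Lz)_a=(1+\lambda_a)z_a+F_{a-1}z_{a-1}$ and define
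\[
U(t)=\int_{-\infty}^te^{s-t}\mathcal L[X(s)]_+\,ds=X(t)+\mathbf 1\int_{-\infty}^te^{s-t}H(s)\,ds .
\]
Then $c\le U_a\le K+2K/\delta$ and $X_a\le U_a-1$. With $\omega=(K+2K/\delta)^{-1}$, it follows that
\[
\rho_a:=(1+\omega)[X_a]_+/U_a\ \le\ \mathbf 1_{\{X_a>0\}} .
\]
Let $\GG(a,t;b,s)$ be the kernel of the linear system $\dot z=-z+\mathcal L(\rho z)$ on $\ZZ$. It vanishes for $a<b$. For $a\ge b$,
\begin{equation}\label{eq:path}
\GG(a,t;b,s)=\int_{s<u_b<\dots<u_{a-1}<t}\ \prod_{i=b}^{a-1}F_i\rho_i(u_i)\ \exp\Bigl(\int_s^t\bigl(-1+(1+\lambda_\Gamma)\rho_\Gamma\bigr)\Bigr)\,du_b\cdots du_{a-1},
\end{equation}
where $\Gamma$ is the path that starts at $b$ and jumps from $i$ to $i+1$ at time $u_i$. The kernel of \eqref{eq:w} is given by the same formula with $\sigma$ in place of $\rho$.

From now on put $k=2p+3$.

\begin{lemma}[amplification]\label{lem:amp}
There are $T,C$, depending on $K$ but not on $X$, with the following property. For each $t\le0$ there is an integer $v=v(t)\in[k,C]$ such that $\GG(a,t;b,t-T)\ge4$ whenever $0\le a-b-v\le2k$.
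\end{lemma}

\begin{proof}
We have $\dot U=-U+\mathcal L(\rho U)/(1+\omega)$. So the solution $z$ with $z(s)=U(s)$ satisfies $z\ge U$. Inserting this bound into its integral equation gives
\[
z(t)\ge U(t)+\omega\bigl(U(t)-e^{-(t-s)}U(s)\bigr)\ge(1+\omega/2)U(t)
\]
once $t-s\ge C$. Iterating, $\sum_b\GG(a,t;b,s)\ge ce^{c(t-s)}$. Comparison also gives $\GG(a,t;a-j,s)\le e^{\Lambda(t-s)-j}$. Hence, on any time interval of large length $T'$, some entry of $\GG$ with displacement $j\le\Lambda T'$ is at least $ce^{cT'}/T'$. The same holds for its translates by multiples of $p$.

By \eqref{eq:flatrelay} and \eqref{eq:path}, on any time interval of length $3kpT_1$, all entries with displacement in $[0,3k]$ are at least $c$. Place one such interval on each side of the interval of length $T'$. For large $T'$, the composition has $\GG\ge4$ for all displacements in $[j+p,j+3k]$. Take $T=T'+6kpT_1$ and $v=j+k$.
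\end{proof}

\subsection{One step into the past}
Let $y^n$ be $K$-chains on $[-n,0]$ whose drives converge weak-$*$ to $H$ on bounded intervals. Let $X$ be a $p$-periodic solution on $(-\infty,0]$ with drive $H$. A \emph{block} is an interval $Q$ of $k$ sites, and we write $\|Q\|_t=\max_{a\in Q}|w^n_a(t)|$. A sequence of blocks $Q=Q_n$ is \emph{flat at time $t$} if $\|Q\|_t\to0$ and $\max_Q|y^n(t)-X(t)|\to0$. Such a sequence has the following property.
\begin{itemize}
\item[(F)] On the last $2p+1$ sites of $Q$, and on any bounded time interval ending at $t$, we have $|w^n|\le C\|Q\|_t$, and $y^n-X\to0$ uniformly.
\end{itemize}
The first claim is Lemma~\ref{lem:stay}. It shows that the last $p$ sites solve the $p$-periodic system up to an error tending to zero. Gronwall's inequality gives the second claim on those sites, and $y_{a-p}=y_a-w_a$ extends it to the others.

\begin{lemma}[backward step]\label{lem:step}
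Suppose $X$ is a flat solution and $Q$ is flat at time $t$. Let $T$ and $v$ be as in Lemma~\ref{lem:amp}. There is $C_*\ge1$, independent of $X$, $t$ and the sequence, such that:
\begin{enumerate}
\item[(a)] The block $Q-v$ and its two neighbors $Q-v\pm k$ are flat at time $t-T$. For large $n$, each of them has norm at most $C_*\|Q\|_t$ at that time.
\item[(b)] For large $n$, if $[P^n(t-T),P^n(t)]$ misses $[\min Q-v-k,\max Q]$, then $\|Q-v\|_{t-T}\le\frac12\|Q\|_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat subsequences on which the position of $Q$ modulo $p$ is fixed. Relabel so that $\max Q=0$ and $t=0$. Put $\eta=\|Q\|_0$ and $b_0=1-2k-v$. We omit the index $n$ and take it large.

(a) We have $\GG(0,0;b_0,-T)\ge4$. The integral \eqref{eq:path} has bounded dimension, and its integrand is at most $C\prod\rho_i(u_i)$. So there are jump times that are separated by at least $c$ from each other and from the endpoints, with all $\rho_i(u_i)\ge c$. Since $X$ is uniformly Lipschitz, we obtain disjoint closed intervals
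\[
J_{b_0}<J_{b_0+1}<\dots<J_{-1}\quad\text{in }(-T,0),
\]
each of length $c$, with $X_b\ge c$ on $J_b$. At every time in $[-T,\max J_{-1}]$, one of the last $p$ sites of $Q$ is active, by (F). So (M) applies at those times to all sites $b\le-p$.

We use the following observation.
\begin{itemize}
\item[($*$)] Let $b<-2p$, and let $J$ be one of these intervals on which $X_b\ge c$. If $|w_a|\le C\eta$ on $J$ for all $b<a\le0$, then $|w_b(u)|\le C\eta$ for some $u\in J$, and $w_b\le C\eta$ on $[-T,u]$.
\end{itemize}
Indeed, $y_b\to X_b$ on $J$, by (F) and $y_{a-p}=y_a-w_a$. Since $y_{b-p}\ge-K$, this gives $\sigma_b\ge c$ on $J$. The function $q_b$ changes sign at most once, so it has one sign on one half of $J$. On that half, \eqref{eq:duhamel} at site $b+1$ gives $\int|q_b|\le C\eta$, and this yields $u$. The upper bound at earlier times follows from (M).

We now prove by downward induction on $b$, for $b_0\le b<-2p$, that
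\begin{equation}\label{eq:A}
|w_b|\le C\eta\quad\text{on }[-T,\min J_b].
\end{equation}
Sites in $[-2p,0]$ are covered on all of $[-T,0]$ by (F). Assume \eqref{eq:A} for the sites after $b$. Then ($*$) applies on $J_b$. It gives a time $u\in J_b$ with $|w_b(u)|\le C\eta$, and it gives the upper bound in \eqref{eq:A}. By \eqref{eq:duhamel}, the lower bound follows if we show that
\begin{equation}\label{eq:goal}
q_{b-1}\le C\eta\quad\text{on }[-T,u].
\end{equation}
This is trivial unless $q_{b-1}$ is positive somewhere in $[-T,u]$. In that case $q_{b-1}\ge0$ on $[u,0]$. At time $u$ all sites in $[b,0]$ have $|w_a|\le C\eta$. So comparison in \eqref{eq:w} gives
\begin{equation}\label{eq:lower}
w_a\ge-C\eta\quad\text{on }[u,0],\text{ for } b\le a\le0 .
\end{equation}
A second downward induction, over $b-1\le a<-2p$, now shows that $w_a\le C\eta$ on $[-T,\min J_{a+2p}]$. For the inductive step, note that $X_a=X_{a+2p}\ge c$ on $J_{a+2p}$, and that this interval comes after $u$. On it, the sites after $a$ are bounded above by the inductive hypothesis and (F), and below by \eqref{eq:lower}. So ($*$) applies to site $a$. The case $a=b-1$ gives \eqref{eq:goal}, and \eqref{eq:A} follows.

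Both inductions have bounded length, so the constants are uniform. At time $-T$ we obtain $|w|\le C_*\eta$ on $[b_0,0]$, and hence $y-X\to0$ there. This interval contains the three blocks, which proves (a).

(b) Fix $b\in Q-v$. Consider any path in \eqref{eq:path} from $(b,-T)$ to $(0,0)$ with positive weight, so that $X_i(u_i)>0$ for all $i$. Repeat the proof of \eqref{eq:A} with short intervals $J_i$ beginning at $u_i$, and with constants that depend on the path. It shows that $y^n_i-X_i\to0$ and $w^n_i\to0$ on $[-T,u_i]$. So at each point of the path where $X>0$, we have $\sigma^n=1$ for large $n$. Hence $\liminf\sigma^n\ge\rho$ along the path. By Fatou's lemma, the kernel $\GG^n$ of \eqref{eq:w} satisfies
\[
\liminf_n\GG^n(0,0;b,-T)\ge\GG(0,0;b,-T)\ge4 .
\]
By (a), at time $-T$ there are active sites among the first $p$ and among the last $p$ sites of $[b_0,0]$. So \eqref{eq:S} applies on $[b,0]$. Under the hypothesis on $P$, the values of $w(-T)$ on $[b,0]$ and the input $q_{b-1}$ on $[-T,0]$ all have the same weak sign. Therefore $\eta\ge|w_0(0)|\ge\GG^n(0,0;b,-T)\,|w_b(-T)|\ge2|w_b(-T)|$.
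\end{proof}

\subsection{Avoiding the crest}
\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
Suppose the lemma fails. Then there are $K$-chains $y^n$ on $[-n,0]$ with $\mu_n$-plateaus $I_n$ at time $0$, where $\mu_n\le1/n$ and $|I_n|\ge n$, and with no longer $\mu_n$-plateau at any earlier time. Pass to a subsequence on which the drives converge weak-$*$. Since $\sum_{I_n}|w^n_a(0)|\to0$, we may also assume that $y^n(0)$ approaches a $p$-periodic vector $X(0)$ uniformly on $I_n$. This vector has $\max X(0)\ge0$ and $X(0)\le2K/\delta$.

Let $X$ be the periodic solution with this final value and the limiting drive. By (F), $X\ge-K$. Since $\dot X_a\ge\delta X_a-K$ wherever $X_a>0$,
\begin{equation}\label{eq:Xbound}
X_a(t)\le(K/\delta)(1+e^{\delta t})\qquad(t\le0).
\end{equation}
So $X$ is a flat solution.

Tile $I_n$ by consecutive blocks $Q_1,\dots,Q_g$, leaving fewer than $k$ sites over. Extend the tiling to all $i\in\ZZ$. Define
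\[
Q_{i,j}=Q_i-v(0)-v(-T)-\dots-v(-(j-1)T),\qquad e_{i,j}=\|Q_{i,j}\|_{-jT}.
\]
Any sequence of blocks chosen from $Q_1,\dots,Q_g$ is flat at time $0$. By induction and Lemma~\ref{lem:step}, any sequence chosen from the $Q_{i,j}$ with $1-j\le i\le g+j$ is flat at time $-jT$. Because the choice of sequence is arbitrary, the conclusions of that lemma hold uniformly over these $i$. Thus, for each fixed $j$ and all large $n$,
\begin{equation}\label{eq:neighbor}
e_{i-1,j+1},\ e_{i,j+1},\ e_{i+1,j+1}\ \le\ C_*e_{i,j}.
\end{equation}
Moreover $e_{i,j+1}\le\frac12e_{i,j}$, unless the hypothesis on $P$ in Lemma~\ref{lem:step}(b) fails. In that case we call $(i,j)$ \emph{disturbed}.

Consider a group of $D$ consecutive indices in $[1,g]$, and the steps $0\le j<S$, where $S\ge D$. All sites involved lie in an interval $Z$ of length at most $CS$. At step $j$, at most $C(1+z_j)$ indices of the group are disturbed, where $z_j$ is the length of
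\[
Z\cap[P(-(j+1)T),\,P(-jT)] .
\]
Since $P$ is monotone, $\sum_jz_j\le CS$. So some index $i$ of the group is disturbed at most $CS/D$ times, with $C$ independent of $D$ and $S$. Fix $D$ so large that this gives
\[
e_{i,S}\le2^{-S}(2C_*)^{CS/D}e_{i,0}\le2^{-S/2}e_{i,0}.
\]
After $D$ further steps, \eqref{eq:neighbor} yields $e_{i',S+D}\le C_*^D2^{-S/2}e_{i,0}$ for every $i'$ in the group or adjacent to it.

Cover $[1,g]$ by such groups, using each index at most twice. Let $I'$ be the union of the blocks $Q_{i,S+D}$ for $0\le i\le g+1$, and put $t'=-(S+D)T$. Then
\[
\sum_{a\in I'}|w^n_a(t')|\ \le\ 2k(D+2)\,C_*^D\,2^{-S/2}\,\mu_n .
\]
Fix $S$ so that the right side is at most $\mu_n$. On $I'$ we have $y^n(t')-X(t')\to0$ uniformly. Also $\max X(t')>0$, and $X(t')<2K/\delta$ by \eqref{eq:Xbound}. So for large $n$, $I'$ is a $\mu_n$-plateau at time $t'$. It has $(g+2)k>|I_n|$ sites, a contradiction.
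\end{proof}

\end{document}
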